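# Multiple cuts without recentering

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the analytic center cutting plane method of Goffin and Vial, each batch of $p$ central cuts is followed by a restoration step and by $O(p\log(p+1))$ Newton steps that recover the center. We ask what happens if the Newton steps are left out. The problem is to find a point in a convex subset of the unit cube of $\mathbb R^n$ that contains a ball of radius $\varepsilon$. The cuts may be central or deep, and arithmetic is exact.

With the usual primal scaling and a short step, restoration alone finds such a point after $O(\bar p^2n^2/\varepsilon^2)$ cuts, where $\bar p$ is a known bound on the size of a batch.

With a different scaling, the same step needs at most $32\,n\log\frac1{2\varepsilon}$ unsuccessful oracle calls, which is the optimal order. This method factors one matrix per call and never computes a center. Moreover, a batch counts against the bound as $\Gamma\ge1$ calls. For an explicit choice of the new multipliers, $\Gamma\ge\sqrt{p/\|R\|}$, where $R$ is the correlation matrix of the normals in the current metric.

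A variant that aggregates each batch and factors 13 matrices per call has the constant $5.2$ in place of $32$.

**Keywords** Cutting plane method, Multiple cuts, Deep cuts, Restoration direction, Lewis weights.

## 1 Introduction

The complexity of the analytic center cutting plane method (ACCPM) with one cut per call was analyzed in [7]. Ye [19] allowed up to $\bar p$ central cuts per call and obtained a bound of $O^*(\bar p^2n^2/\varepsilon^2)$ cuts, where $O^*$ ignores logarithmic factors. Goffin and Vial [8] refined the direction of Mitchell and Todd [13] into an optimal restoration direction, defined by the variance–covariance matrix of the new normals. They proved that $O(p\log(p+1))$ Newton steps then recover the center. A homogeneous version is studied in [16].

Two matters are left aside in [8]. Deep cuts are not covered, because dual feasibility is hard to restore. The benefit of weakly correlated cuts is noticed, in Remark 5.2 of that paper, but it does not enter the complexity bound.

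In these works the restoration step serves to start Newton's method. We ask whether it is a cutting plane method by itself.

The known methods suggest that it could at best be a slow one. The ellipsoid method has a closed-form update, but its bound on the number of calls is quadratic in $n$. The optimal order is $n\log(1/\varepsilon)$ [14]. All the methods known to us that reach it, up to a term $n\log n$, compute or track a center. This is the case for the center of gravity method, the method of inscribed ellipsoids [17], the volumetric methods [18, 1] and their fast descendants [11, 9], including the recent deterministic method of Obozov and Gasnikov [15].

We show that recentering can be dropped. The primal restoration step preserves primal feasibility. If the oracle is queried at the weighted least squares point, the step also never increases the duality gap, whatever the number and depth of the cuts. It is therefore enough to make the multipliers grow.

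With the primal scaling of [8] and a short step, they grow fast enough to give the bound of [8, 19], without its logarithm and with deep cuts allowed (Theorem 3.1).

Our main result concerns another scaling. In the primal-dual scaling $XS^{-1}$, we replace each slack by the standard deviation of its normal in the previous metric. The method then satisfies
$$\sum_k\Gamma_k\le 32\,n\log\frac1{2\varepsilon},$$
where $\Gamma_k\ge1$ is a computable *effective number of cuts* of the $k$-th batch (Theorem 5.2). With the multipliers of [8], a batch of $p$ uncorrelated cuts has $\sqrt p\le\Gamma_k\le p$. For nonnegatively correlated cuts and suitable multipliers, the progress credited to a batch is within a constant factor of what exact recentering of the inscribed ellipsoid can guarantee in one step (Theorem 5.3).

The order $n\log(1/\varepsilon)$ alone could be obtained by aggregating each batch and using an optimal single-cut method. As far as we know, two things are new: this order is reached by a closed-form update, and the same update turns the covariance matrix of [8] into a reduction of the number of calls. We do not improve on the $O(n^2)$ arithmetic per iteration of [9, 15]. An iteration here costs $O(mn^2)$ when $m$ inequalities are stored, apart from the choice of the new multipliers and of the step size.

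Finally, for aggregated cuts and with a few more factorizations, the certified volume contracts per call by a factor arbitrarily close to $\frac12\exp(\frac12)\approx0.824$ (Theorem 6.2). For comparison, Khachiyan [10] proved the factor $0.844$ for a cut through the exact center of the largest inscribed ellipsoid, and Zhou [21] has determined the sharp factor. We claim no novelty for that geometric inequality.

Several ingredients are borrowed. The query point is Dikin's dual estimate [6]. Our scaling is updated by one pass of the iteration of Cohen and Peng [4] for the $\ell_1$ weights of Lewis [12]. Its fixed point also occurs in the optimality conditions for the largest inscribed ellipsoid; see [20]. Explicit multipliers on the cuts are maintained in [3] for the ellipsoid method, and in [5] for a method that is polynomial in $1/\varepsilon$.

## 2 Cutting planes and restoration

### 2.1 Cutting planes

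We look for a point in a set $C\subset\mathbb R^n$. The vector of ones is $e$, products and quotients of vectors are componentwise, and logarithms are natural. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm.

**Assumption 2.1** *$C$ is a convex subset of $[0,1]^n$ and contains a ball of radius $\varepsilon>0$.*

**Assumption 2.2** *At any $y\in\mathbb R^n$, the oracle either declares that $y\in C$, or returns $p\ge1$ inequalities $B^Tz\le\hat c$ that hold for all $z\in C$. The columns of $B$ have unit length, and $\hat c\le B^Ty$.*

A call of the second kind is *unsuccessful*. A cut is central if its component of $B^Ty-\hat c$ is zero, and deep otherwise. Our query points may violate earlier cuts. If one leaves the cube, a violated side of the cube is a valid answer.

At an interior point $z$ of $C$ we have $B^T(z-y)<0$. Hence $B\beta\ne0$ for every nonzero $\beta\ge0$.

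The sides of the cube and the stored cuts form a system $A^Tz\le c$ of $m$ inequalities. The columns of $A$ are $a_1,\dots,a_m$, and those of $B$ are $a_{m+1},\dots,a_{m+p}$.

### 2.2 The restoration step

Let $x>0$ satisfy $Ax=0$, and let $D$ be a positive diagonal matrix. Put
$$H=AD^2A^T,\qquad y=H^{-1}AD^2c. \tag{1}$$
Thus $y$ minimizes $\|D(c-A^Ty)\|$. For the cuts returned at $y$, define as in [8]
$$V=B^TH^{-1}B,\qquad \tau_i=\sqrt{V_{ii}},\qquad R_{il}=\frac{V_{il}}{\tau_i\tau_l}.$$

We call $\beta\in\mathbb R^p$ *admissible* if $\beta\ge0$ and $\beta^TV\beta=1$. Two such vectors appear in [8]. The first is $\beta^0=\tau^{-1}/\sqrt{e^TRe}$. The second is the optimal vector $\beta^*$, which maximizes $\sum_i\log\beta_i$ over the admissible vectors. Since $e^TRe\le p^2$, both satisfy
$$\sum_{i=1}^p\log(\beta_i\tau_i)\ge-p\log p. \tag{2}$$

The primal restoration step of size $\alpha$, formula (15) of [8], is
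$$A^+=(A,\ B),\qquad c^+=\begin{pmatrix}c\\ \hat c\end{pmatrix},\qquad x^+=\begin{pmatrix}x-\alpha D^2A^TH^{-1}B\beta\\ \alpha\beta\end{pmatrix}. \tag{3}$$
A new cut whose multiplier is zero is not stored.

**Lemma 2.3** *For $\alpha\ge0$ and $\beta\ge0$, we have $A^+x^+=0$ and $(c^+)^Tx^+\le c^Tx$.*

**Proof** First, $A^+x^+=Ax-\alpha B\beta+\alpha B\beta=0$. Next, $c^TD^2A^TH^{-1}=y^T$ by (1), so
$$(c^+)^Tx^+=c^Tx-\alpha\beta^T(B^Ty-\hat c)\le c^Tx.\qquad■$$

### 2.3 The method without recentering

**Initialization** Let $A=(I,\,-I)$ and $c^T=(e^T,0)$, and let $x$ be a positive multiple of $e$.

**Basic Step**

1. Form $D$, factor $H$, and query the oracle at the point $y$ of (1). Stop if $y\in C$.
2. Choose an admissible $\beta$ and a step size $\alpha$.
3. Update $A$, $c$ and $x$ by (3).

The versions below differ in the choice of $D$ and $\alpha$.

## 3 The primal scaling

We first keep the scaling $D=X=\operatorname{diag}(x)$ of the primal algorithm in [8].

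**Theorem 3.1** *Suppose that Assumptions 2.1 and 2.2 hold and that no batch has more than $\bar p$ cuts. Start from $x=2e$, and take $D=X$, $\beta\in\{\beta^0,\beta^*\}$ and $\alpha=\varepsilon/(6\bar pn)$. Then the method finds a point of $C$ after fewer than $18\bar p^2n^2/\varepsilon^2$ cuts.*

**Proof** Let $K=1/(2\alpha^2)=18\bar p^2n^2/\varepsilon^2$, and note that $\alpha\le1/12$. A step multiplies each old $x_j$ by $1-\alpha u_j$, where $u=XA^TH^{-1}B\beta$. We have $\|u\|=1$ and $e^Tu=0$. In particular, $x$ stays positive.

Suppose that $k\le K$ steps have been made. Let $j,l$ be two opposite sides of the cube, and let $w=1/x_j+1/x_l$. Initially $w=1$. We have $u_j/x_j+u_l/x_l=0$ and
$$\frac1{1-\alpha u_j}=1+\alpha u_j+\frac{\alpha^2u_j^2}{1-\alpha u_j}.$$
So a step multiplies $w$ by at most $1+2\alpha^2$. Throughout the $k$ steps, $w\le\exp(1)$, and therefore $x_j^2+x_l^2\ge8/w^2>1$. This gives $H\succeq I$ and $\tau\le e$.

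By (2), the new multipliers of a step contribute at least $p\log(\alpha/\bar p)$ to $\sum_j\log x_j$. The old ones change this sum by
$$\sum_j\log(1-\alpha u_j)\ge-\alpha e^Tu-\alpha^2\|u\|^2=-\alpha^2.$$
After the $k$ steps, therefore,
$$\sum_{j=1}^m\log x_j\ge m\log(\alpha/\bar p)-\tfrac12 .$$

At the center of the ball of Assumption 2.1, every slack is at least $\varepsilon$. Lemma 2.3 thus gives $\varepsilon e^Tx\le c^Tx\le2n$. By the arithmetic–geometric mean inequality and $m\ge2$,
$$m\le\frac{2\exp(1/4)\,\bar pn}{\alpha\varepsilon}<K.$$
Since $m\ge k+2$, we have $k+1\le K$, and the argument applies to the next step too. Hence $m<K$ at all times. Each unsuccessful call increases $m$, so the method stops. ■

## 4 A scaling by standard deviations

### 4.1 States and potential

For $G\succ0$, write $\|a\|_G^*=\sqrt{a^TG^{-1}a}$. A *state* is a quadruple $(A,c,x,G)$ in which $A$ has unit columns and full row rank, and
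$$x>0,\qquad Ax=0,\qquad c^Tx\le n,\qquad G\succ0.$$
Its scaling is given by
$$D_{jj}^2=\frac{x_j}{\|a_j\|_G^*},\qquad\text{so that}\qquad H=\sum_{j=1}^m\frac{x_j}{\|a_j\|_G^*}\,a_ja_j^T. \tag{4}$$
A step consists of (3) together with
$$G^+=H. \tag{5}$$
The factorization of $H$ thus supplies the query point, the restoration direction and the next scaling.

The *potential* of a state is
$$L=\log\det H-\tfrac12\log\det G.$$
We start from the cube with $x=e$ and $G=4I$. Then $H=4I$, $y=e/2$ and $L=n\log2$.

**Lemma 4.1** *In any state, if the ellipsoid $\{z+Eu:\|u\|\le1\}$ satisfies all the stored inequalities, then $|\det E|\le\exp(-L)$. In particular, $L\le n\log(1/\varepsilon)$ as long as these inequalities are valid for $C$.*

**Proof** We have $a_j^Tz+\|E^Ta_j\|\le c_j$ for all $j$. Multiplying by $x_j$ and summing gives $\sum_jx_j\|E^Ta_j\|\le n$.

Let $P=(G^{1/2}EE^TG^{1/2})^{1/2}$ and $\bar a_j=G^{-1/2}a_j$. Then
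$$\|E^Ta_j\|=\|P\bar a_j\|\ge\frac{\bar a_j^TP\bar a_j}{\|\bar a_j\|}.$$
By (4), $\operatorname{tr}(PG^{-1/2}HG^{-1/2})\le n$. The eigenvalues of this product are nonnegative, so its determinant is at most 1. It remains to use $\det P=|\det E|\sqrt{\det G}$. ■

### 4.2 Decompositions of the identity

Let $v_1,\dots,v_m$ be unit vectors, and let $\sigma>0$ satisfy $\sum_j\sigma_jv_jv_j^T=I$. Write $\|z\|_\sigma^2=\sum_j\sigma_jz_j^2$. The following facts are standard; the first is due to Ball [2].

**Lemma 4.2**

1. *For $z>0$, $\ \log\det\sum_j\sigma_jz_jv_jv_j^T\ge\sum_j\sigma_j\log z_j$.*
2. *For any $z$, $\ \|\sum_j\sigma_jz_jv_jv_j^T\|_F\le\|z\|_\sigma$.*
3. *For $Q\succ0$ and $f$ convex on $(0,\infty)$, $\ \sum_j\sigma_jf(v_j^TQv_j)\le\operatorname{tr}f(Q)$.*

**Proof** By the Cauchy–Binet formula, the determinant in 1 equals $\sum_{|J|=n}\pi_J\prod_{j\in J}z_j$, with $\pi_J\ge0$. Its value and gradient at $z=e$ give $\sum_J\pi_J=1$ and $\sum_{J\ni j}\pi_J=\sigma_j$. Concavity of the logarithm proves 1.

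The squared norm in 2 is $\sum_{j,l}\sigma_j\sigma_lz_jz_l(v_j^Tv_l)^2$. Use $z_jz_l\le(z_j^2+z_l^2)/2$ and $\sum_l\sigma_l(v_j^Tv_l)^2=1$.

For 3, Jensen's inequality in an eigenbasis of $Q$ gives $f(v_j^TQv_j)\le v_j^Tf(Q)v_j$. Multiply by $\sigma_j$ and sum. ■

### 4.3 The effect of a step

Fix a state, a batch and an admissible $\beta$. The lag between the two metrics is measured by
$$Q=H^{1/2}G^{-1}H^{1/2},\qquad\delta=\|Q^{1/2}-I\|_F.$$
Introduce the unit vectors
$$v_j=\frac{H^{-1/2}a_j}{\|a_j\|_H^*}\quad(j\le m+p),\qquad b=H^{-1/2}B\beta=\sum_{i=1}^p\beta_i\tau_iv_{m+i}.$$
For the old columns $j\le m$, put
$$\sigma_j=D_{jj}^2\,(\|a_j\|_H^*)^2,\qquad r_j=\frac{\|a_j\|_G^*}{\|a_j\|_H^*}=\sqrt{v_j^TQv_j},\qquad t_j=v_j^Tb.$$
Note that $x_j\|a_j\|_H^*=\sigma_jr_j$. From (4) and $Ax=0$ we get
$$\sum_{j\le m}\sigma_jv_jv_j^T=I,\qquad\|t\|_\sigma=1,\qquad\|t\|_\infty\le1,\qquad\sum_{j\le m}\sigma_jr_jt_j=0. \tag{6}$$
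Lemma 4.2(3), applied to $f(q)=(\sqrt q-1)^2$ and to $f(q)=-\log q$, gives
$$\|r-e\|_\sigma\le\delta,\qquad\sum_{j\le m}\sigma_j\log r_j\ge\tfrac12\log\det Q. \tag{7}$$
Finally, let
$$M=\sum_{j\le m}\sigma_j(r_j-\alpha t_j)v_jv_j^T,\qquad N=\sum_{i=1}^p\beta_i\tau_i\,v_{m+i}v_{m+i}^T,$$
and define $h=\alpha t/r$ and $\psi(s)=s+\log(1-s)$.

**Lemma 4.3** *Let $\alpha\ge0$ and $r-\alpha t>0$. Then (3) and (5) produce a state, and $Q^+$ has the same eigenvalues as $M+\alpha N$. Moreover,*
$$L^+-L\ \ge\ \log\det(I+\alpha M^{-1}N)+\sum_{j\le m}\sigma_j\psi(h_j)-\alpha\delta\Big(1+\frac1{\min_jr_j}\Big) \tag{8}$$
*and*
$$\delta^+\le\frac{\delta+\alpha+\alpha\|N\|_F}{1+\sqrt{\lambda_{\min}(M)}}. \tag{9}$$

**Proof** By (3), $x_j^+=x_j(1-h_j)>0$ for $j\le m$. With Lemma 2.3, this shows that we obtain a state. By (4) and (5),
$$H^{-1/2}H^+H^{-1/2}=\sum_{j\le m+p}x_j^+\|a_j\|_H^*\,v_jv_j^T=M+\alpha N,$$
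and this matrix is similar to $Q^+$. It follows that
$$L^+-L=\log\det(I+\alpha M^{-1}N)+\log\det M-\tfrac12\log\det Q.$$
By Lemma 4.2(1) and (7), the last two terms add up to at least
$$\sum_j\sigma_j\log(1-h_j)=\sum_j\sigma_j\psi(h_j)-\sum_j\sigma_jh_j.$$
The linear term is small because $Ax=0$. Indeed, by (6), the Cauchy–Schwarz inequality and (7),
$$\sum_j\sigma_jh_j=\alpha\sum_j\sigma_jt_j\Big(\frac1{r_j}-r_j\Big)\le\alpha\,\|(e-r)(e+r^{-1})\|_\sigma\le\alpha\delta\Big(1+\frac1{\min_jr_j}\Big).$$
This proves (8).

By Lemma 4.2(2), $\|M-I\|_F\le\|r-e-\alpha t\|_\sigma\le\delta+\alpha$. Every eigenvalue $q$ of $M+\alpha N$ satisfies $q\ge\lambda_{\min}(M)$ and $|\sqrt q-1|=|q-1|/(1+\sqrt q)$. This proves (9). ■

In (8), the new cuts bring a gain of first order in $\alpha$. As long as $\delta$ is of the order of $\alpha$, the old cuts cause a loss of second order only.

## 5 Convergence analysis

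### 5.1 The effective number of cuts

We have $\operatorname{tr}N=\tau^T\beta\ge\|b\|=1$. Therefore
$$\rho_0=\max\Big\{\|t\|_\infty,\ \|N\|,\ \frac1{\operatorname{tr}N}\Big\}\le\operatorname{tr}N.$$
Choose any $\rho\in[\rho_0,\operatorname{tr}N]$, and set
$$\alpha=\frac1{16\rho},\qquad\Gamma=\frac{\operatorname{tr}N}{\rho}. \tag{10}$$
We call $\Gamma$ the *effective number of cuts* of the batch. It satisfies
$$1\le\Gamma\le\frac{\operatorname{tr}N}{\|N\|}\le\operatorname{rank}B.$$
For a single cut, $\rho=\Gamma=1$.

No matrix square root is needed to apply (10). We have $t_j=a_j^TH^{-1}B\beta/\|a_j\|_H^*$, and $\|N\|$ is the spectral radius of $R\operatorname{diag}(\tau\beta)$. The freedom in $\rho$ allows one to replace this radius by the largest absolute row sum of the same matrix.

**Lemma 5.1** *Let $\rho=\rho_0$.*

1. *If $\beta=\beta^0$, then*
$$\Gamma=\frac{p}{\max\big\{\|R\|,\ \max_{j\le m}|\sum_iv_j^Tv_{m+i}|\big\}}\ \ge\ \sqrt{\frac p{\|R\|}}.$$
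2. *If the entries of $R$ are nonnegative, then $\Gamma\ge\tau^T\beta$ for every admissible $\beta$.*

**Proof** Let $\nu=\sqrt{e^TRe}\le\sqrt{p\|R\|}$. For $\beta=\beta^0$,
$$t_j=\frac1\nu\sum_iv_j^Tv_{m+i},\qquad\|N\|=\frac{\|R\|}\nu,\qquad\frac1{\operatorname{tr}N}=\frac\nu p\le\frac{\|R\|}\nu.$$
This gives the formula in 1. The inequality follows from $|t_j|\le1$ and $\|R\|\le p$.

For 2, let $\lambda=\tau\beta$. Then $\|N\|_F^2=\sum_{i,l}\lambda_i\lambda_lR_{il}^2\le\lambda^TR\lambda=1$. Hence $\rho_0\le1$. ■

**Remark 5.1** The quantity singled out in Remark 5.2 of [8] is $g=\sum_i\log(p\beta_i^*\tau_i)$. For nonnegatively correlated cuts, with $\beta=\beta^*$ and $\rho=\rho_0$, the lemma and the arithmetic–geometric mean inequality give $\Gamma\ge\exp(g/p)$.

### 5.2 Convergence without recentering

**Theorem 5.2** *Suppose that Assumptions 2.1 and 2.2 hold. Run the method of Section 2.3 from $x=e$ and $G=4I$, with the scaling (4)–(5), any admissible vectors $\beta$, and the step size (10). Then every step is well defined, and the effective numbers of the batches satisfy*
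$$\sum_k\Gamma_k\le32\,n\log\frac1{2\varepsilon}.$$
*In particular, the method finds a point of $C$ after at most $32\,n\log\frac1{2\varepsilon}$ unsuccessful calls.*

**Proof** Let $\theta=1/16$. By (10),
$$\alpha\|t\|_\infty\le\theta,\qquad\alpha\|N\|\le\theta,\qquad\alpha\operatorname{tr}N=\theta\Gamma. \tag{11}$$
Since $1/\rho\le\operatorname{tr}N$ and $\|N\|_F^2\le\|N\|\operatorname{tr}N$, we also have
$$\alpha\le\theta\sqrt\Gamma,\qquad\alpha\|N\|_F\le\theta\sqrt\Gamma. \tag{12}$$

We first show by induction that
$$\Big(\frac{13}{14}\Big)^2I\preceq Q\preceq\Big(\frac98\Big)^2I. \tag{13}$$
Initially $Q=I$. If (13) holds, then $\frac{13}{14}\le r_j\le\frac98$. By (11), $\frac{97}{112}\le r_j-\alpha t_j\le\frac{19}{16}$. So Lemma 4.3 applies, and
$$\frac{97}{112}I\preceq M\preceq\frac{19}{16}I,\qquad M+\alpha N\preceq\frac54I.$$
Since $\frac{97}{112}>(\frac{13}{14})^2$ and $\frac54<(\frac98)^2$, (13) holds after the step.

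Next we estimate the terms of (8). The eigenvalues of $\frac{16}{19}\alpha N$ lie in $[0,\frac1{19}]$, and on this interval $\log(1+s)\ge\frac{2s}{2+s}\ge\frac{38}{39}s$. Hence
$$\log\det(I+\alpha M^{-1}N)\ge\log\det\Big(I+\frac{16}{19}\alpha N\Big)\ge\frac{32}{39}\theta\Gamma.$$
We have $|h_j|\le\frac7{104}$ and $\|h\|_\sigma\le\frac{14}{13}\alpha$. The inequality $\psi(s)\ge-s^2/(2(1-|s|))$ and (12) give
$$\sum_j\sigma_j\psi(h_j)\ge-\frac{52}{97}\Big(\frac{14}{13}\Big)^2\alpha^2\ge-\frac58\theta^2\Gamma.$$
At step $k$, the bounds (8) and (9) therefore yield
$$L_{k+1}-L_k\ge\Big(\frac{32}{39}\theta-\frac58\theta^2\Big)\Gamma_k-\frac{27}{13}\theta\,\delta_k\sqrt{\Gamma_k} \tag{14}$$
and
$$\delta_{k+1}\le\frac{14}{27}\big(\delta_k+2\theta\sqrt{\Gamma_k}\big). \tag{15}$$

A large batch may leave a large lag, so we bound the last term of (14) over the whole run. For the first $K$ steps, let
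$$S=\sum_{k=0}^{K-1}\Gamma_k,\qquad Z=\Big(\sum_{k=0}^{K-1}\delta_k^2\Big)^{1/2}.$$
Since $\delta_0=0$, (15) and the triangle inequality give $Z\le\frac{14}{27}(Z+2\theta\sqrt S)$. That is, $Z\le\frac{28}{13}\theta\sqrt S$. By the Cauchy–Schwarz inequality,
$$\frac{27}{13}\theta\sum_{k=0}^{K-1}\delta_k\sqrt{\Gamma_k}\le\frac{756}{169}\theta^2S\le\frac92\theta^2S.$$
Summing (14), we obtain
$$L_K-L_0\ge\Big(\frac{32}{39}-\frac{41}{128}\Big)\theta S=\frac{2497}{4992}\,\theta S\ge\frac S{32}. \tag{16}$$
Now $L_0=n\log2$, and $L_K\le n\log(1/\varepsilon)$ by Lemma 4.1. The bound on $S$ follows. The bound on the number of calls follows from $\Gamma_k\ge1$. ■

**Remark 5.2** The method uses neither $\varepsilon$ nor a bound on $p$. With $\beta=\beta^0$ it takes no Newton step of any kind, not even in the space of $\beta$.

**Remark 5.3** The value $\Gamma=p$ does occur. Suppose that $C$ is a product over blocks of coordinates, and that the oracle returns one cut within each violated block. Then $H$ is block diagonal, $R=I$, and each old normal is correlated with at most one new normal. With $\beta=\beta^0$ and $\rho=\rho_0$, Lemma 5.1 gives $\Gamma=p$. In this case Theorem 5.2 bounds the total number of cuts.

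### 5.3 What recentering could add

By (16), a batch is worth at least $\Gamma/32$ units of potential, in the amortized sense. We compare this with the most that recentering could achieve after one batch. Let $R$ be a correlation matrix of rank at most $n$ with nonnegative entries, and define
$$\Gamma_R=\max\{e^T\lambda:\lambda\ge0,\ \lambda^TR\lambda=1\}.$$
For $p$ uncorrelated cuts, $\Gamma_R=\sqrt p$.

**Theorem 5.3**

1. *In any state, a batch with correlation matrix $R$ admits a choice of $\beta$ and $\rho$ with $\Gamma\ge\Gamma_R$.*
2. *There are a state with $L=0$ and a batch of central cuts with correlation matrix $R$ that divide the volume of the largest inscribed ellipsoid by at most $\exp(\Gamma_R)$. Every state on the enlarged system of inequalities has $L\le\Gamma_R$.*

**Proof** For 1, take a maximizer $\lambda$, put $\beta=\lambda/\tau$, and apply Lemma 5.1(2).

For 2, let $B$ be an $n\times p$ matrix with $B^TB=R$. Let $w$ be the point of least norm in the convex hull of its columns, and let $b=w/\|w\|$. Then $\|w\|=1/\Gamma_R$ and $B^Tb\ge e/\Gamma_R$.

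Take a regular simplex circumscribed about the unit ball, with one vertex at $-nb$. Let the columns of $A$ be its unit facet normals, and put $c=e$, $x=\frac n{n+1}e$ and $G=I$. This is a state with $H=I$, $y=0$ and $L=0$. By Lemma 4.1, the unit ball is a largest inscribed ellipsoid.

Let $s=\Gamma_R/(n+\Gamma_R)$. The ball with center $-snb$ and radius $1-s$ lies in the simplex, by convexity. It satisfies the cuts $B^Tz\le0$, because $sn/\Gamma_R=1-s$. Its relative volume is $(1+\Gamma_R/n)^{-n}\ge\exp(-\Gamma_R)$. The bound on $L$ follows from Lemma 4.1. ■

Part 2 is a worst-case statement about one batch. It is not a lower bound on the length of a run.

## 6 A longer step for aggregated cuts

A batch can always be replaced by one normalized positive combination of its cuts, which is again a central or deep cut. This gives up the factor $\Gamma$, but allows a sharper constant. In this section we therefore take $p=1$, so that $N=bb^T$.

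**Lemma 6.1** *If $p=1$ and $\delta\le1/32$, then the step $\alpha=1/2$ produces a state with*
$$L^+-L\ge\log2-\tfrac12-3\delta\qquad\text{and}\qquad\delta^+\le0.62.$$

**Proof** We have $|r_j-1|\le\delta$, so $r_j-t_j/2\ge15/32$ and Lemma 4.3 applies. By (9),
$$\delta^+\le\frac{33/32}{1+\sqrt{15/32}}<0.62.$$

Let $\mu=\sum_j\sigma_jt_j^3$. By (6), $\mu\in[-1,1]$. We bound the three terms of (8) in turn.

First, $b^TM^{-1}b\ge1/(b^TMb)$ and $b^TMb\le1+\delta-\mu/2$. The derivative of $\log(1+1/s)$ is at least $-1/2$ for $s\ge1$. Hence
$$\log\Big(1+\frac12b^TM^{-1}b\Big)\ge\log\Big(1+\frac1{2-\mu+2\delta}\Big)\ge\log\frac{3-\mu}{2-\mu}-\delta.$$

Second, $|h_j-t_j/2|\le\frac{16}{31}\delta|t_j|$, and $|\psi'|\le\frac{16}{15}|t_j|$ between $h_j$ and $t_j/2$. Hence
$$\sum_j\sigma_j\psi(h_j)\ge\sum_j\sigma_j\psi(t_j/2)-0.6\,\delta.$$

Third, the last term of (8) is at least $-1.1\,\delta$.

It remains to bound $\sum_j\sigma_j\psi(t_j/2)$. We can write
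$$\psi(s/2)=s^2\phi(s),\qquad\phi(s)=-\frac14\int_0^1\frac{u\,du}{1-su/2}.$$
The function $\phi$ is concave on $[-1,1]$, so it lies above its chord. Its end values are $\phi(-1)=\log\frac32-\frac12$ and $\phi(1)=\frac12-\log2$. The weights $\sigma_jt_j^2$ sum to 1 and give $t$ the mean $\mu$. Therefore
$$L^+-L+3\delta\ge\log\frac{3-\mu}{2-\mu}+\log\frac32-\frac12-\frac{1+\mu}2(\log3-1).$$
On $[-1,1]$, the derivative of the right-hand side is
$$\frac1{(2-\mu)(3-\mu)}-\frac{\log3-1}2\ge\frac1{12}-\frac1{20}>0.$$
Its minimum is thus attained at $\mu=-1$, where it equals $\log2-\frac12$. ■

The long step leaves a lag between the two metrics. To reduce it, we use *rescalings*. A rescaling replaces $G$ by $H$ and recomputes $H$ from (4). It does not change $x$ and does not call the oracle.

**Theorem 6.2** *Suppose that Assumptions 2.1 and 2.2 hold, and let $\ell\ge5$ be an integer. Start from $x=e$ and $G=4I$, with the scaling (4)–(5). After each unsuccessful call, aggregate the batch, take the step $\alpha=1/2$, and perform $\ell$ rescalings. This method uses $\ell+1$ factorizations per call and finds a point of $C$ after at most*
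$$\frac{n\log\frac1{2\varepsilon}}{\log2-\frac12-3\cdot2^{-\ell}}$$
*unsuccessful calls. For $\ell=12$, this is at most $5.2\,n\log\frac1{2\varepsilon}$.*

**Proof** A rescaling is a step with $\alpha=0$. By (8), it does not decrease $L$. If $\delta<1$, then $M\succeq(1-\delta)I$, and (9) gives
$$\delta^+\le\frac{\delta}{1+\sqrt{1-\delta}}=1-\sqrt{1-\delta}.$$
So a rescaling at least halves $-\log(1-\delta)$.

Suppose that $\delta\le2^{-\ell}$ at a query, as is true initially. By Lemma 6.1, the step raises $L$ by at least $\log2-\frac12-3\cdot2^{-\ell}$. It leaves $-\log(1-\delta)\le-\log0.38<1$. After $\ell$ rescalings we again have $\delta\le-\log(1-\delta)\le2^{-\ell}$. Since $L$ starts at $n\log2$, Lemma 4.1 completes the proof. ■

**Remark 6.1** As $\ell$ grows, the guaranteed contraction of the volume bound $\exp(-L)$ tends to $\frac12\exp(\frac12)$ per call. A cut through the exact center of the largest inscribed ellipsoid guarantees nothing better uniformly in $n$; see [10, 21] for this question. To see it, cut a regular simplex of inradius 1 through its center, parallel to a facet. For $n\ge2$, the part next to that facet contains an ellipsoid with one semi-axis $1/2$ and all others $\sqrt{n/(n-1)}$. Its relative volume tends to $\frac12\exp(\frac12)$.

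## 7 Conclusion

The primal restoration step of Goffin and Vial is a cutting plane method by itself. With the primal scaling and a short step, it retains their bound on the number of cuts. With the scaling (4)–(5), it reaches the optimal order of oracle calls with one factorization per call, and weakly correlated cuts provably reduce the bound. Multiple deep cuts need no separate treatment, since dual feasibility is never required.

The analysis assumes exact arithmetic and keeps every cut with a positive multiplier. We have not proved that $O(n)$ stored cuts suffice, and the method has not been tested numerically.
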